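\documentclass{article}

\usepackage{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\bE}{\mathbb{E}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\des}{des}

\title{Inversion of Bayesian Networks by a Parity Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A recognition network is often built by reversing the edges of a generative Bayesian network and adding further edges. Van Oostrum, van Hintum and Ay proved that if the result can represent every distribution of the generative network, then it contains the moral graph, and on the descendants of each node it contains a perfect graph covering the moral graph. We give a short proof of this theorem from the definition of factorisation. The perfect graph is given by a formula, and each of its edges is forced by a distribution made of fair coins, copies and at most one sum modulo 2. The proof needs no d-separation, no iterative construction and no reduction to a single root.
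\end{abstract}

\section{Introduction}

In amortised inference, a generative Bayesian network $G$ is paired with a recognition network $G'$ on the same nodes, whose task is to represent the posterior distribution. Turning around the edges of $G$ is usually not enough for this, which raises the question of which other edges are unavoidable. The main theorem of \citet[Theorem 3]{oostrum2022} gives an answer in terms of \emph{perfect} graphs, in which any two parents of a node are joined. We reprove it here as Theorem \ref{thm:main}.

The original proof has four stages. It translates the problem into d-separation, using the soundness and the completeness of that criterion \citep{geiger1988,cowell1999}. It shows that the hypothesis passes to induced subgraphs, so that one may assume a single root. It builds a perfect graph by joining parents, one node at a time. Finally, it traces each added edge back through this process and, in two separate cases, exhibits an unblocked trail.

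We replace these stages by one proposition and one formula. In a topological ordering of $G'$, a moral edge from a node $v$ to a later node $w$ forces an edge from $v$ to $w$, and to every node in between that has a common ancestor with $w$ (Proposition \ref{prop:parity}). Among the descendants of a fixed node, the forced children of $v$ therefore form an interval that starts directly after $v$, and such a graph is automatically perfect. The proof of the theorem relies on no outside result about graphical models.

Several ingredients have precedents. The case of Proposition \ref{prop:parity} in which $G$ has one root and $w$ is a parent of $v$ is a lemma of \citet{oostrum2022}, and a common child of $v$ and $w$ occurs in the second case of their argument. They handle both by d-separation. Certifying a dependence by an explicit distribution is the method of \citet{geiger1988}. Copies and sums modulo 2 are standard for this purpose, and \citet{oostrum2022} use them in examples and in treating the plain reversal of $G$. The interval property is the vertex-ordering description of interval graphs \citep{ramalingam1988,olariu1991}. In the language of sparse matrices our formula describes an envelope, and a counterpart of the result is that elimination fills the envelope when every vertex but the first has a neighbour eliminated before it \citep{george1975}.

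There is also algorithmic work on the problem. \citet{shachter1990} relate edge reversal to the iterative joining of parents. \citet{matzkevich1993} and \citet{pena2011} study the smallest network for a prescribed ordering, the latter correcting the former. \citet{webb2018} construct minimal recognition networks by variable elimination.

\subsection{Example}
The argument can be seen in full in Figure \ref{fig:example}. A recognition network that contains the reversed edges has to generate the nodes in the order $1,\dots,5$. Nodes $2$ and $4$ are not adjacent and have no common child, yet it needs the edge $2\to4$. To see this, let $X_2,X_3,X_5$ be independent fair bits, and put $X_4=X_5$ and $X_1=X_2\oplus X_5$, where $\oplus$ is addition modulo 2. The generative network allows this distribution. Since $X_4=X_1\oplus X_2$, the recognition network has no freedom left when it reaches node $4$, and must compute $X_4$ from the parents of that node. But $X_4$ is independent of $(X_1,X_3)$, so node $2$ has to be one of those parents.

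\begin{figure}[ht]
\centering
\begin{tikzpicture}[n/.style={circle,draw,minimum size=.63cm,inner sep=0}]
  \foreach \i in {1,...,5} \node[n] (a\i) at (1.5*\i,0) {$\i$};
  \draw[->] (a5) to (a4);
  \draw[->] (a4) to (a3);
  \draw[->] (a3) to (a2);
  \draw[->] (a2) to (a1);
  \draw[->] (a5) to[bend right=30] (a1);
  \draw[->,dashed,red] (a2) to[bend right=35] (a4);
\end{tikzpicture}
\caption{A generative network (solid), and an edge that its recognition network needs (dashed).}
\label{fig:example}
\end{figure}

\section{Notation}

\subsection{Graph theory}
Let $G$ be a directed acyclic graph (DAG) on a finite set $N$. We write $\pa_G(t)$ and $\des_G(t)$ for the parents and the descendants of $t$, and put
\[
\fa_G(t)=\{t\}\cup\pa_G(t), \qquad D_t=\{t\}\cup\des_G(t).
\]
The first set is the \emph{family} of $t$. A \emph{root} is a node without parents. Two nodes are \emph{joined} if an edge connects them in either direction, and a DAG is \emph{perfect} if any two parents of a common node are joined. Reversing all edges of $G$ gives $G^*$, forgetting their directions gives $G^\sim$, and restricting to $A\subset N$ gives $G[A]$. The \emph{moral graph} $G^\rM$ is the undirected graph in which two distinct nodes are joined when some family of $G$ contains both. Between graphs, $\subset$ denotes the subgraph relation.

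\subsection{Probability on graphs}
Each node $t$ has a state space $\sX_t$, finite or Euclidean, with a $\sigma$-finite base measure $\mu_t$. We write $X_t$ for the variable at $t$, and $X_A=(X_t)_{t\in A}$. A distribution \emph{factorises} over $G$ if it has a density
\[
p(x)=\prod_{t\in N}k^t\left(x_t\mid x_{\pa_G(t)}\right)
\]
with respect to $\bigotimes_t\mu_t$, where each \emph{kernel function} $k^t$ is a probability density in $x_t$ for every value of $x_{\pa_G(t)}$. These distributions form the set $\cP^G$.

Every variable is assumed to be able to take two values. That is, $\sX_t$ contains disjoint measurable sets $A_t^0,A_t^1$ of finite positive measure. \citet{oostrum2022} assume this tacitly when they invoke the completeness of d-separation. It cannot be dropped, since on one-point state spaces all DAGs give the same set $\cP^G$.

\section{Problem statement}
Throughout, $G$ and $G'$ are DAGs on $N$ with $G'\supset G^*$.

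\medskip
\noindent\textbf{Goal.} Find edges that $G'$ must contain if $\cP^{G'}\supset\cP^G$.
\medskip

We number the nodes $1,\dots,n$ so that every edge of $G'$ points from a smaller to a larger number, and write $X_{<u}=(X_1,\dots,X_{u-1})$. Because $G'\supset G^*$,
\begin{equation}\label{eq:order}
a\to b\text{ in }G \quad\Longrightarrow\quad a>b.
\end{equation}

\section{Preliminaries}
We need two routine facts. The second only transfers a distribution on bits to the given state spaces, and can be skipped if all variables are binary.

\begin{lemma}\label{lem:markov}
If the law of $X$ is in $\cP^{G'}$ and $f$ is bounded and measurable, then $\bE[f(X_u)\mid X_{<u}]$ is almost surely a function of $X_{\pa_{G'}(u)}$.
\end{lemma}
\begin{proof}
Integrating out $x_n,x_{n-1},\dots$ in turn shows that $(X_1,\dots,X_j)$ has density $\prod_{t\le j}k^t$ for each $j$. Hence $k^u(\,\cdot\mid x_{\pa_{G'}(u)})$ is a conditional density of $X_u$ given $X_{<u}$.
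\end{proof}

\begin{lemma}\label{lem:bits}
Let $B=(B_t)_{t\in N}$ be random bits whose law factorises over $G$. Given $B$, draw the $X_t$ independently, each from the normalised restriction of $\mu_t$ to $A_t^{B_t}$. Then $B_t$ is a function of $X_t$, and the law of $X$ is in $\cP^G$. If $B_u$ is independent of $B_S$ for some $S\subset N$, then it is independent of $X_S$.
\end{lemma}
\begin{proof}
Let $b_t=b_t(x_t)$ be the indicator of $A_t^1$, so that $B_t=b_t(X_t)$. If $q^t$ are the kernel functions of $B$, then the density of $X$ is the product of the kernel functions
\[
q^t\left(b_t\mid b_{\pa_G(t)}\right)\,\mathbf{1}_{A_t^0\cup A_t^1}(x_t)\big/\mu_t\big(A_t^{b_t}\big).
\]
The last claim holds because the law of $X_S$ given $B$ depends only on $B_S$.
\end{proof}

\section{Results}

\subsection{Conditions in terms of perfectness}

\begin{theorem}[\citealp{oostrum2022}]\label{thm:main}
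Suppose that $G'\supset G^*$ and $\cP^{G'}\supset\cP^G$. Then $G'^\sim\supset G^\rM$. Moreover, for each $s\in N$ there is a perfect graph $H_s\subset G'[D_s]$ with $H_s^\sim\supset G^\rM[D_s]$.
\end{theorem}

Both assertions come from the next proposition. We prove it first and then deduce the theorem.

\begin{proposition}\label{prop:parity}
Under the hypotheses of Theorem \ref{thm:main}, let $v<u\le w$, where $v$ and $w$ are joined in $G^\rM$ and $u,w\in D_s$ for some $s$. Then $v\to u$ in $G'$.
\end{proposition}

\begin{proof}
Choose $c$ with $v,w\in\fa_G(c)$. By \eqref{eq:order} we have $c\le v<w$. So $w$ is a parent of $c$ in $G$, and $v$ is either $c$ or another such parent. The set $U=\{t\in D_s: t\ge u\}$ contains $u$, $w$ and, by \eqref{eq:order}, $s$. It contains neither $c$ nor $v$. Each node of $U\setminus\{s\}$ has a $G$-parent in $D_s$, and by \eqref{eq:order} this parent lies in $U$.

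Take independent fair bits $(\xi_t)_{t\in N}$ and set
\[
B_t=\xi_s\ \text{ for } t\in U,\qquad
B_c=\begin{cases}\xi_s&\text{if }c=v,\\ \xi_s\oplus\xi_v&\text{if }c\neq v,\end{cases}\qquad
B_t=\xi_t\ \text{ for all other }t.
\]
Each node of $U\setminus\{s\}$ copies a parent, the node $c$ computes $B_w$ or $B_w\oplus B_v$ from its parents, and every remaining node tosses its own coin. So the law of $B$ factorises over $G$. Let $X$ be as in Lemma \ref{lem:bits}. Its law is in $\cP^G$, and hence in $\cP^{G'}$. With $S=\{1,\dots,u-1\}\setminus\{v\}$, the fair bit $B_u=\xi_s$ has two properties.
\begin{itemize}
\item[(a)] \emph{It is almost surely a function of $X_{\pa_{G'}(u)}$.} Indeed, it equals $B_c$ or $B_c\oplus B_v$, and $c,v<u$. Thus $B_u=\bE[B_u\mid X_{<u}]$, and Lemma \ref{lem:markov} applies.
\item[(b)] \emph{It is independent of $B_S$, and hence of $X_S$.} Indeed, flipping both $\xi_s$ and $\xi_v$ preserves the law of the coins, flips $B_u$ and leaves $B_S$ unchanged.
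\end{itemize}
A fair bit cannot be both independent of $X_S$ and a function of it. Therefore $\pa_{G'}(u)\not\subset S$. Since $\pa_{G'}(u)\subset S\cup\{v\}$, this gives $v\in\pa_{G'}(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $v<w$ are joined in $G^\rM$, then Proposition \ref{prop:parity} with $s=u=w$ gives $v\to w$ in $G'$. Thus $G'^\sim\supset G^\rM$. Now fix $s$, and define $H_s$ on the node set $D_s$ by
\begin{equation}\label{eq:H}
v\to u\text{ in }H_s \quad\Longleftrightarrow\quad v<u\le w\ \text{ for some }w\in D_s\text{ joined to }v\text{ in }G^\rM.
\end{equation}
Proposition \ref{prop:parity} says that $H_s\subset G'[D_s]$. Taking $w=u$ shows that $H_s^\sim\supset G^\rM[D_s]$. Finally, let $v<v'$ be parents of $u$ in $H_s$. A node $w$ that witnesses $v\to u$ in \eqref{eq:H} satisfies $v<v'<u\le w$, so it also witnesses $v\to v'$. Hence $H_s$ is perfect.
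\end{proof}

This completes the proof. The next two subsections recover the complements to the theorem that are given in the original paper.

\subsection{The case of a single root}
If $s$ is the only root of $G$, then $D_s=N$. \citet{oostrum2022} point out that their necessary condition is then also sufficient. Formula \eqref{eq:H} gives an explicit version of this equivalence.

\begin{corollary}\label{cor:root}
Let $s$ be the only root of $G$, let $G'\supset G^*$, and define $H_s$ by \eqref{eq:H}. Then $\cP^{G'}\supset\cP^G$ if and only if $G'\supset H_s$.
\end{corollary}
\begin{proof}
Necessity was shown above. Conversely, suppose that $G'\supset H_s$, let $p=\prod_t k^t$ factorise over $G$, and fix $u$. Write $p=fg$, where $f$ collects the $k^t$ with $\fa_G(t)\subset\{1,\dots,u-1\}$. If a variable $x_v$ with $v<u$ occurs in $g$, then $v$ shares a family with some $w\ge u$, so $v\in\pa_{G'}(u)$ by \eqref{eq:H}. Integrating out $x_{u+1},\dots,x_n$ therefore gives $(X_1,\dots,X_u)$ a density of the form
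\[
f(x_{<u})\,h\left(x_u,x_{\pa_{G'}(u)}\right).
\]
Normalise $h$ in $x_u$. Where the normalising integral is $0$ or $\infty$, an event of probability zero, use any fixed density instead. The result is a conditional density of $X_u$ given $X_{<u}$ that depends on $x_{<u}$ only through $x_{\pa_{G'}(u)}$. The product of these densities over $u$ is a factorisation over $G'$.
\end{proof}

\begin{remark}
Let $m(v)$ be the largest among $v$ and its moral neighbours in $D_s$. By \eqref{eq:H}, $H_s^\sim$ is the intersection graph of the intervals $[v,m(v)]$, so the graph in Theorem \ref{thm:main} can always be taken to have an interval graph as its skeleton. For a single root, Corollary \ref{cor:root} shows that $H_s$ is the smallest $G'\supset G^*$ that respects the numbering and satisfies $\cP^{G'}\supset\cP^G$. It has exactly $\sum_v(m(v)-v)$ edges. In Figure \ref{fig:example} the values of $m$ are $5,5,4,5,5$, which gives nine edges.
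\end{remark}

\subsection{Restricted kernel functions}
Let $\cP_R^G\subset\cP^G$ consist of the distributions that factorise with kernel functions from a class $R$. \citet{oostrum2022} observe that their theorem also holds under the hypothesis $\cP_R^{G'}\supset\cP_R^G$, provided that $R$ has the following property: whenever two sets of nodes are not d-separated in $G$ by a third, they are conditionally dependent given the third under some $P\in\cP_R^G$.

Our argument covers this version too. As the assumption is phrased in terms of d-separation, we use here, and only here, its soundness: d-separation in $G$ implies conditional independence under every distribution that factorises over $G$ \citep[Theorem 5.14]{cowell1999}. In the proof of Proposition \ref{prop:parity}, the bit $B_u$ is independent of $B_S$ and determined by $(B_S,B_v)$. So $B_u$ and $B_v$ are dependent given $B_S$, and $S$ does not d-separate $u$ from $v$. By assumption, $X_u$ and $X_v$ are then dependent given $X_S$ under some $P\in\cP_R^G\subset\cP^{G'}$. Lemma \ref{lem:markov} now rules out $\pa_{G'}(u)\subset S$. Hence the proposition holds in this setting, and the theorem follows from it as before.

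\section*{Conclusion}
The necessary condition of \citet{oostrum2022} follows from a single parity construction. The edges that this construction forces form intervals in the ordering of the recognition network, and perfectness is an immediate consequence.

\subsection*{Further study directions}
For a single root, Corollary \ref{cor:root} reduces the search for a sparsest inverse containing $G^*$ to minimising $\sum_v(m(v)-v)$ over the topological orderings of $G^*$. Heuristics for shrinking the envelope of a sparse matrix may be useful here. For several roots we do not claim that the edges in \eqref{eq:H} suffice, and it would be good to have an equally simple formula for that case.

\end{document}
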